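# Sharp Asymptotics of the Minimum Buffer Size in Random-Pull P2P Streaming

Claude

*Autonomous unpublished manuscript*

*Abstract*—In mesh-based peer-to-peer (P2P) live streaming, a server creates one chunk per slot, and each of $M$ peers pulls at most one uncoded chunk per slot from a random peer. Ying, Srikant and Shakkottai showed, under a mean-field independence assumption, that a buffer of size $O(\log M+\log(1/\varepsilon))$ keeps the miss probability below $\varepsilon$. We remove that assumption and find the optimal constants. For $\varepsilon\ge M^{-\kappa}$ with $\kappa$ fixed, the minimum buffer size of the stochastic system is, as $\varepsilon\to0$,
$$\log_2 M+(1+o(1))\max\{\min(\log_2(1/\varepsilon),\log_2M),\ \ln(1/\varepsilon)\}.$$
The lower bound holds even for centralized policies. It is attained by a distributed policy in which each peer has a fixed label and advertises one short token. For the mean-field equations, we determine up to an additive constant the smallest buffer for which some policy has a steady state meeting the target. That buffer is larger than the true optimum.

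## I. INTRODUCTION

A peer in a live stream must obtain each chunk within a fixed time of its creation. This time is the size of the playout buffer, and it is also the lag seen by the viewer. When peers pull from random contacts, the chunk selection policy decides how small the buffer can be. The problem is delicate because there is no spare capacity: a peer needs one chunk per slot and can download only one.

Zhou, Chiu and Lui [2] introduced a mean-field model of this system and proposed mixing the rarest-first and greedy policies. Ying, Srikant and Shakkottai [1] proved that such a hybrid has logarithmic buffer size in that model. For a small miss probability $\varepsilon$, the proof of their Theorem 4 gives about
$$3.1\log M+16.2\log(1/\varepsilon),$$
while their general lower bound is $\log M+\log(1-\varepsilon)$. Here and below, $\log$ has base 2. Their analysis assumes that buffer occupancies are independent, and it leaves the optimal dependence on $\varepsilon$ open.

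Zhao, Lui and Chiu [3] observed in a large-population model that the best priority orders are V-shaped. Mean-field methods were extended to heterogeneous networks in [4]. Among results for the stochastic system, Sanghavi, Hajek and Massoulié [5] deliver the first $n$ pieces of a file in about $9n+2\log M$ slots by interleaving pushes and pulls. Bonald et al. [6] show that a push scheme has optimal rate and optimal delay up to an additive constant. Kim and Srikant [7] obtain logarithmic delay at nearly full rate on a fixed overlay. To our knowledge, the optimal tradeoff between buffer size and loss under random pulls has not been determined.

*Main results*

Let $q=1-\varepsilon$ be the target probability of skip-free playout, and put
$$\Psi=\max\{\min(\log(1/\varepsilon),\log M),\ \ln(1/\varepsilon)\}.$$
Fix $\kappa\ge1$ and $\eta>0$. The first two results assume that $M$ is large and $M^{-\kappa}\le\varepsilon\le1/2$. They use no independence approximation.

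- Every policy needs a buffer of size at least $\log M+\Psi-4$ (Theorem 3).
- A *labeled hybrid policy* meets the target, for every peer and every chunk, with a buffer of size $\log M+(1+\eta)\Psi+O(1)$ (Theorem 4). Besides buffer maps, it uses a preassigned label and one token per peer.
- In the mean-field model of [1], for all $M\ge4$ and $\varepsilon\le1/4$, we find up to an additive constant the least buffer size that admits a steady state meeting the target (Theorem 1). Its leading terms are $\log M+\log_{4/3}(1/\varepsilon)\approx\log M+2.41\log(1/\varepsilon)$, and a fixed priority order attains it.

For $\varepsilon=M^{-\alpha}$, the first two results give three regimes.

| Range of $\alpha$ | Limit of (minimum buffer size)$/\log M$ |
|---|---|
| $0<\alpha\le1$ | $1+\alpha$ |
| $1\le\alpha\le\log e$ | $2$ |
| $\alpha\ge\log e$ | $1+\alpha\ln2$ |

## II. BACKGROUND AND MODEL

We study the system described and simulated in [1]. In slot $t=1,2,\dots$, the server creates chunk $t$ and gives it to a uniformly random peer $\sigma_t$, called its *seed*. Every other peer *calls* a uniformly random peer different from itself. It may download one chunk that this *contact* held at the start of the slot. All these random choices are independent. Uploads are unrestricted, and chunks are not coded.

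In slot $t$, chunk $c$ has *position* $t-c$. It can be downloaded in positions $1,\dots,m-1$, and in position $m$ it is played or missed. States always refer to the start of a slot. By convention, everyone holds the chunks $c\le0$.

A *policy* is any rule for choosing downloads that does not look at future random choices. Let $e_c$ be the expected fraction of peers that miss chunk $c$. A policy *meets the target* if $\liminf_{T}T^{-1}\sum_{c\le T}e_c\le\varepsilon$.

The mean-field model of [1], [2] replaces this system by equations for the occupancy probabilities $p(i)$. Let $\mathcal A$ be the set of positions that the contact holds and the caller lacks. The model assumes that $\mathcal A$ contains each $i<m$ independently, with probability $x_i=p(i)(1-p(i))$. With $\gamma=1-1/M$, the equations are
$$p(1)=\frac1M,\qquad p(i+1)=p(i)+s(i)x_i,\qquad s(i)=\gamma\,\mathbb P(\text{select }i\mid i\in\mathcal A).\tag{1}$$
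For a fixed priority order, $s(i)=\gamma\prod(1-x_{i'})$, where $i'$ runs over the positions preferred to $i$.

## III. INSIGHTS FROM THE MEAN-FIELD MODEL

We first solve the buffer sizing problem for (1). The solution suggests what a good policy should do in the stochastic system.

*Theorem 1:* Let $M\ge4$ and $0<\varepsilon\le1/4$. The least $m$ for which (1) has, under some policy, a solution with $p(m)\ge1-\varepsilon$ is
$$\log M+\log_{4/3}\frac1\varepsilon+\tau+O(1),\qquad \tau=\frac{\log(1/\varepsilon)}{\log M}+\log\log\min(M,1/\varepsilon).$$
The implied constant is absolute, and a fixed priority order attains the bound.

*Proof:* **Step 1 (lower bound).** Nothing is selected when $\mathcal A$ is empty. Summing (1) therefore gives
$$\varepsilon\ge1-p(m)\ge\gamma\prod_{i<m}(1-x_i).\tag{2}$$
Since $p(i)\le2^{i-1}/M$, the first $\lfloor\log M\rfloor-1$ positions have $p(i)\le1/4$, with sum at most $1/2$.

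Next, $u_i=1-p(i)$ satisfies $u_{i+1}\ge u_i(1-\gamma p(i))$. Hence $u_i\le f(u_{i+1})$, where $f(u)=\min(Mu,\sqrt u)$. Of the iterates $\varepsilon,f(\varepsilon),\dots$, the first $\tau+O(1)$ are at most $1/4$, and each of these is at least twice its predecessor. So the last $\tau+O(1)$ positions have $u_i\le1/4$, with sum at most $1/2$.

These two groups of positions are disjoint, and each contributes a factor of at least $1/2$ to (2). Every other factor is at least $3/4$. The lower bound follows.

**Step 2 (building a solution).** We list the positions in decreasing priority, working inward from both ends. Given a trial value $y\in[0,\varepsilon]$ of $1-p(m)$, start with $(\ell,u,S)=(1/M,y,\gamma)$. There are two kinds of move.

- A *left move* lists the lowest unlisted position $i$. It sets $z=p(i)=\ell$ and replaces $\ell$ by $\ell+Sz(1-z)$.
- A *right move* lists the highest unlisted position $i<m$. It takes the unique $z\in[0,1]$ with $z-Sz(1-z)=u$, sets $p(i)=1-z$, and replaces $u$ by $z$.

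Either move then multiplies $S$ by $1-z(1-z)$. The identity $S=1-\ell-u+y$ is preserved. After all $m-1$ moves, the values solve (1) for the listed order if the two ends agree. This means $\ell=1-u$, or equivalently $S=y$.

Run the construction with $y=\varepsilon$. Move left if $\ell\le u$ and right otherwise, and stop when $S\le\varepsilon$. This fixes $m$ and the order. For this order, the final value of $S-y$ is continuous in $y$, positive at $0$, and nonpositive at $\varepsilon$. A zero of this function gives the required solution.

**Step 3 (counting the moves at $y=\varepsilon$).** We always have $\ell\le\max(1/M,2u)$. A right move starts from $u<\ell$ and has $z\le\sqrt u$, so we also always have $u-\varepsilon\le\sqrt\ell$.

A left move with $z\le1/100$ multiplies $\ell$ by $1+S(1-\ell)\ge2(1-\sqrt\ell)$. These values of $\ell$ grow geometrically, so there are at most $\log M+O(1)$ such moves.

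A right move with $z\le1/100$ satisfies $u=z(1-S+Sz)\le z(1/M+4z)$, and in particular $z\ge3u$. While $z\le1/M$, it multiplies $u$ by at least $M/(1+4Mz)$, and the product of these denominators is bounded. Afterwards, $5z\ge\sqrt{5u}$. So there are at most $\tau+O(1)$ such moves.

Every move raises $w=\min(\ell,u)<1/2$ by at most $S/4\le(1-2w+\varepsilon)/4$. Thus $\max(\ell,u)\le1/2+\varepsilon/4$ throughout. Together with the identity for $S$, this gives $|z-1/2|\le S$. A move with $z>1/100$ therefore multiplies $S$ by at most $\min(0.991,\ 3/4+S^2)$. The sum of $S^2$ over these moves is bounded, so there are at most $\log_{4/3}(1/\varepsilon)+O(1)$ of them. ∎

**Remark:** The order is V-shaped, as observed in [3]. Theorem 1 concerns the existence of a steady state, and we do not claim that (1) has only one. The results below need no steady state.

The construction keeps a long stretch of the buffer half full, so that a caller almost always finds something useful. With $L$ independent half-full positions, a call fails with probability $(3/4)^L$. If instead every peer holds *exactly* half of these positions, a call fails only when the two peers hold the same half. That can have probability about $2^{-L}$, or even zero when there are more halves than peers. Section V builds a policy on this observation.

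## IV. STOCHASTIC MODEL: LOWER BOUNDS ON THE BUFFER SIZE

We begin with the stochastic form of [1, Lemma 1].

*Lemma 2:* If $n$ peers hold a chunk, the conditional expectation of the number holding it one slot later is at most $2n$.

*Proof:* Each holder receives at most one call in expectation. ∎

*Theorem 3:* Let $M\ge3$ and $0<\varepsilon\le1/2$. Every policy that meets the target has
$$m\ge\log M+\min(\log(1/\varepsilon),\log M)-4\quad\text{and}\quad m\ge\log M+\frac{M-2}{M-1}\ln\frac1{2\varepsilon}-1.$$
In particular, $m\ge\log M+\Psi-4$ whenever $\ln(1/\varepsilon)\le M-1$.

*Proof:* Lemma 2 gives $2^{m-1}\ge M/2$, so $d=m-\lfloor\log M\rfloor$ is nonnegative.

For the first bound we may assume $2^d\le M/8$. Fix a slot $t>m$, and let $G$ count the peers holding nothing in positions $1,\dots,\lfloor\log M\rfloor-1$. By Lemma 2, $\mathbb EG\ge M/2$. These peers have at most $2^d$ different contents in the downloadable positions. Hence the expected number of ordered pairs of distinct peers with equal downloadable contents is at least
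$$\mathbb E[G^22^{-d}-G]\ge M^22^{-d-2}-M\ge M^22^{-d-3}.$$
Each such pair occurs as a call with probability $1/M$, and the caller then receives nothing.

No peer receives more than one chunk per slot, and chunks $1,\dots,T$ are received by slot $T+m$. Therefore
$$\sum_{c\le T}(1-e_c)\le T+m-(T-m)2^{-d-3}.$$
Letting $T\to\infty$ gives $\varepsilon\ge2^{-d-3}$, which proves the first bound.

For the second bound, consider the event that nobody calls $\sigma_c$ in slots $c+1,\dots,c+d$. Its probability is at least
$$\Big(1-\frac1{M-1}\Big)^{(M-1)d}\ge e^{-d(M-1)/(M-2)}.$$
Given this event, the expected number of holders of $c$ at playout is at most $2^{m-d-1}\le M/2$. Hence $e_c\ge\frac12e^{-d(M-1)/(M-2)}$ for every $c$. ∎

## V. STOCHASTIC MODEL: A LABELED HYBRID POLICY

The policy spreads a chunk in three phases. Tokens first carry it to a small fraction of the peers. A rarest-first rule then brings it to the peers whose labels mark it. Finally, a greedy rule delivers it to the rest.

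Several ingredients come from earlier work. The combination of rarest-first and greedy is from [1], [2]. Age counters on rumors appear in [8]. Forwarding only the newest item, giving precedence to a contact's own chunk, and sharing slots between two rules appear in [5].

Let $L=j^2$, where $j$ is a large even integer, and set
$$K=\lceil L(\log L)^{-1/2}\rceil,\qquad k=\lceil L(\log L)^{-1/4}\rceil,\qquad A=\lfloor\log(M/L^{1.1})\rfloor,$$
$$B=A+k,\qquad h=B+L/2+k,\qquad m=B+L+6k.$$
Positions $B+1,\dots,B+L$ form the *pool*.

**Labels.** Call a word in $\{0,1\}^L$ *balanced* if each of its $j$ consecutive blocks of length $j$ contains $j/2$ ones. There are at least $(2^j/(j+1))^j=2^{L-o(L)}$ balanced words, and a Hamming ball of radius $14k$ contains $2^{o(L)}$ words. The greedy Gilbert–Varshamov construction therefore gives $N=2^{L-o(L)}$ balanced words at pairwise distance more than $14k$.

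Assign these words to the peers as evenly as possible. A caller and its contact then have the same label with probability at most
$$\chi=\begin{cases}1/N,&N<M,\\0,&N\ge M.\end{cases}$$
Chunk $b$ is *marked* for a peer if letter $b\bmod L$ of its label is 1. Exactly $L/2$ pool chunks are marked. Among any $n$ consecutive chunks, at most $n/2+j$ are marked.

**Tokens.** In each slot a peer *shows* at most one token $(b,a)$, consisting of a chunk $b$ and a counter $a\in\{0,\dots,A\}$.

A seed keeps the chunks it receives from the server in a first-in-first-out queue. While the queue is nonempty, it shows $(b,0)$ for the first chunk $b$ and drops any other token. Chunk $b$ *completes*, and leaves the queue, once $(b,0)$ has been shown in $K$ slots in which the seed was called. If it has not completed by the end of slot $b+L$, it leaves then.

At the end of each slot, a caller compares the token it showed with its contact's. It keeps the one with the smaller counter, preferring its own in a tie and treating a missing token as having counter $\infty$. It then adds one to the counter and discards the token if the counter exceeds $A$. If its queue is empty, this is the token it shows next.

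**Holes.** A *hole* of a peer is a chunk in positions $1,\dots,m-1$ that the peer lacks. A hole is *live* if the peer has fewer than $h$ newer holes, and *dead* otherwise. In each slot one chunk is created and at most one is received, so a dead hole never becomes live.

**Labeled Hybrid Policy:** In slot $t$, a caller follows the first rule that applies.

1. If the contact shows a token for a chunk that the caller lacks, download that chunk.
2. If $3\nmid t$ and the contact holds a marked pool hole of the caller, download the newest such chunk.
3. If the contact holds a live hole of the caller in a position greater than $B$, download the oldest such chunk.

Rule 1 ensures that a peer showing a token holds its chunk. A token $(b,a)$ can be shown in slot $s$ only if $b+1\le s-a\le b+L$. Rule 1 therefore involves only positions up to $A+L$.

*Theorem 4:* For every $\kappa\ge1$ and $0<\eta<1$ there are constants $C$ and $M_0$ with the following property. If $M\ge M_0$ and $M^{-\kappa}\le\varepsilon\le1/2$, then for a suitable $L$ the labeled hybrid policy has
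$$m\le\log M+(1+\eta)\Psi+C,$$
and every peer misses every chunk with probability at most $\varepsilon$.

*Proof:* Fix a chunk $c\ge1$. Asymptotic notation refers to $L\to\infty$ subject to $L\le3\kappa\log M$. It is uniform in $M$, in $c$, and in the peer considered. An event is *negligible* if its probability is $e^{-\omega(L)}$. Put
$$\delta=L^{-1/20},\qquad\rho_a=\delta(2/3)^{A-a},\qquad J=\lceil(\log L)^{1/8}\rceil,$$
$$t_1=c+B+L+4k,\qquad t_2=t_1+k,\qquad\mathcal C=\{b\ge1:|b-c|\le2L\}.$$
Note that $m=O(\log M)$, $j+JK=o(k)$, and $\sum_a\rho_a\le3\delta$.

Let $R$ be the set of seeds of the slots within distance $4m$ of $c$. The probability that some peer is chosen more than $J$ times in these slots is at most $(8m+1)^{J+1}M^{-J}$, which is negligible. From now on, we condition on a sequence of seeds for which this does not happen. The calls remain independent. In all slots considered below, peers outside $R$ make calls and have empty queues. Also $|R|=o(\rho_0M)$, because $\rho_0\ge\delta M^{-0.6}$.

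We will repeatedly use the following bound. Suppose a sequence of adapted events has conditional probabilities bounded by constants with sum $\mu$. A union bound over sets of $n$ events gives
$$\mathbb P(\text{at least }n\text{ occur})\le\mu^n/n!\le(e\mu/n)^n.\tag{3}$$
In particular, if $\mu=O(\delta L)$, then fewer than $K/2$ of them occur, outside a negligible event.

Let $U_a(s)$ count the peers showing a counter at most $a$ in slot $s$. Lemmas 5–7 in the Appendix establish three properties of the tokens.

- **(T1)** Outside a negligible event, $U_a(s)\le\rho_aM/2$ whenever $0\le a\le A$ and $|s-a-c|\le4L$.
- **(T2)** Outside a negligible event, the following holds in every slot. For every set of $j$ chunks of $\mathcal C$ in positions $B+1,\dots,m-1$, at most $\delta M$ peers hold none of them.
- **(T3)** Except with probability $e^{-(1-o(1))L}$, in every slot of $[t_1,t_2)$ at least $L^{-1/4}M/2$ peers hold $c$ and show no token.

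The part of each property that concerns slot $s$ is determined before the calls of that slot. When we use it to bound a conditional probability, we count only slots in which it holds. Outside the exceptional events, these are all the slots.

**Step 1 (marked chunks are collected).** Fix a peer $v$ and a slot $t\in[c+h,c+m]$. We claim that, outside a negligible event, $v$ has at most $k$ marked pool holes in slot $t$.

Let $I$ be the set of pool chunks of slot $t$. For $t-L\le s\le t$, let $Q(s)$ count the marked holes of $v$ in slot $s$ that belong to $I$ and have position greater than $B$. These holes lie in $\mathcal C$, and $Q(t-L)=0$. Call slot $s$ *wasted* if $Q(s)\ge j$, $3\nmid s$, and $v$ fills none of these holes.

Suppose that $3\nmid s$ and the contact shows no token and holds one of these holes. Then Rule 2 fills one of them, since every newer pool chunk also belongs to $I$. By (T1) and (T2), a slot with $v\ne\sigma_s$ is therefore wasted with conditional probability at most $2\delta$. By (3), at most $K+J$ slots are wasted, outside a negligible event.

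Let $s_0\le t$ be the last slot with $Q(s_0)<j$. Counting arrivals and downloads since $s_0$ gives
$$Q(t)\le j+\Big(\frac{t-s_0}2+j\Big)-\Big(\frac23(t-s_0)-2-K-J\Big)\le k.$$

**Step 2 (chunk $c$ rarely dies).** Suppose $c$ is a live hole of $v$ in slot $t$ and a dead hole in slot $t+1$. Then $c+h\le t<c+m$, and $v$ has exactly $h$ live holes in slot $t$. Moreover, $v$ calls some peer $u$ and fills no live hole.

Assume that the claim of Step 1 holds in slot $t$ for both $v$ and $u$. The exception is negligible, since $u$ is chosen independently of the current state. Then $v$ has at most $B+L/2+k=h$ holes in positions up to $B+L$, so all of them are live. A download under any of the three rules would thus fill a live hole. Hence no rule applies, and $v$ holds every pool chunk that $u$ holds.

On the other hand, $v$ has at least $h-B-6k=L/2-5k$ pool holes, of which at most $k$ are marked. So $v$ holds at most $6k$ unmarked pool chunks. Peer $u$ holds all but at most $k$ of its own marked pool chunks. Thus at most $7k$ pool chunks are marked for $u$ and unmarked for $v$.

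The two labels have equal weight, so their distance is at most $14k$, and they must coincide. Summing over the at most $L$ possible slots $t$ gives
$$\mathbb P(c\text{ is ever a dead hole of }v)\le L\chi+e^{-\omega(L)}.\tag{4}$$

**Step 3 (chunk $c$ reaches the front of the greedy order).** We show that, outside a negligible event, if $c$ is a live hole of $v$ in slot $t_1$, then $v$ has fewer than $j$ older live holes.

We first record two consequences of (3). Each holds outside a negligible event.

(a) Before slot $t_1$, Rule 1 gives $v$ at most $K$ chunks newer than $c$. Indeed, in slot $s$ a token for such a chunk has counter at most $a=\min(A,s-c)$. By (T1), $v$ meets one with conditional probability at most $\rho_a$. These bounds sum to $O(\delta L)$.

(b) There are at most $K$ slots in $(c+B,t_1)$ in which $v$ has at least $j$ live holes older than $c$ and calls a contact holding none of them. By (T2), each slot has this property with conditional probability at most $2\delta$.

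Now let $c$ be a live hole in slot $t_1$. Then $v$ holds at least $t_1-c-h=L/2+3k$ newer chunks. At most $J$ of them came from the server, and at most $K$ from Rule 1. Those from Rule 2 are marked and lie among fewer than $L+4k$ consecutive chunks, so they number at most $L/2+2k+j$.

Rule 3 therefore supplied at least $k-J-K-j>K$ chunks newer than $c$, all in slots of $(c+B,t_1)$. In each such slot, the contact held no live hole of $v$ older than $c$. By (b), in one of these slots $v$ had fewer than $j$ such holes. Their number never increases, which proves the claim.

Call $v$ *regular* if $c$ is never a dead hole of $v$ and, in slot $t_1$, either $v$ holds $c$ or it has fewer than $j$ older live holes. By (4) and the claim, each peer is irregular with probability at most
$$\beta=L\chi+e^{-\omega(L)}.$$

**Step 4 (delivery).** A slot $s\in[t_1,c+m)$ is a *chance* for $v$ if $3\mid s$ and $v$ calls a contact that holds $c$ and shows no token. At a chance, a regular peer lacking $c$ downloads either $c$ or an older live hole. So a regular peer holds $c$ after $j$ chances.

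Consider first the slots of $[t_1,t_2)$. Under (T3), in each slot divisible by 3, each peer outside $R$ has a chance with conditional probability at least $L^{-1/4}/3$. These events are conditionally independent across peers. Fix a set $V$ of $\lceil\delta M\rceil$ peers outside $R$, and let $X$ be their total number of chances. Markov's inequality for $e^{-X}$ gives
$$\mathbb P\big(X<j|V|\text{ and (T3) holds}\big)\le\exp\big(j|V|-\Omega(kL^{-1/4})|V|\big)\le e^{-L^{0.7}|V|}.$$
The sum over the at most $2^M$ sets $V$ is negligible.

By Markov's inequality, more than $\delta M$ peers are irregular with probability at most $\beta/\delta$. Since $|R|\le\delta M$, we obtain
$$\mathbb P(\text{more than }3\delta M\text{ peers lack }c\text{ in slot }t_2)\le\beta/\delta+e^{-(1-o(1))L}.$$

Suppose at most $3\delta M$ peers lack $c$ in slot $t_2$, and consider the remaining $k$ slots. By (T1), a call by $v$ in a slot divisible by 3 fails to be a chance with conditional probability at most $4\delta$. By (3), outside a negligible event $v$ has at least $k/3-1-J-K\ge j$ chances. Altogether,
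$$\mathbb P(v\text{ misses }c)\le e^{-(1-o(1))L}+L^2\chi.\tag{5}$$
Removing the conditioning on the seeds adds only a negligible term.

**Step 5 (choice of $L$).** Put $\eta'=\eta/2$. Let $L$ be the least even square that is at least $\max(L_0,(1+\eta')\Psi)$, where $L_0=L_0(\kappa,\eta)$ is large. Since $\Psi\le\kappa\log M$, we have $L\le3\kappa\log M$ for $M\ge M_0$.

The first term of (5) is at most $\frac12e^{-L/(1+\eta')}\le\varepsilon/2$. For the second term, note that
$$N\ge2L^2\,2^{L/(1+\eta')}\ge2L^2\min(1/\varepsilon,M).$$
So either $N\ge M$ and $\chi=0$, or $L^2\chi\le\varepsilon/2$. Finally, $m\le\log M+L+7k\le\log M+(1+\eta)\Psi+C$. ∎

**Remark:** The error terms in this proof decay slowly. Theorem 4 identifies the asymptotic optimum, and we make no claim that these parameters are good for networks of moderate size.

## VI. CONCLUSION

For miss probabilities down to any fixed inverse power of $M$, the minimum buffer size of uncoded random-pull streaming is $\log M+(1+o(1))\Psi$ as $\varepsilon\to0$. Two obstructions account for it: peers with equal buffers waste their calls, and a new chunk may wait at its seed. The mean-field equations require a larger buffer, because independent occupancies waste more calls than necessary. It remains open whether the optimum can be reached without tokens or labels, and what the optimum is for superpolynomially small miss probabilities.

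## APPENDIX

We keep the notation and the conditioning of the proof of Theorem 4.

*Lemma 5:* Property (T1) holds.

*Proof:* At most $L$ chunks are queued at any time, so $U_0(s)\le L$. For $i\ge1$, we have $U_i(s)\le L+U_{i-1}(s-1)+X$, where $X$ counts the calls in slot $s-1$ to peers counted by $U_{i-1}(s-1)$. Given the past, $X$ is a sum of independent indicators with mean at most $U_{i-1}(s-1)$. Hence, for $\lambda\ge0$,
$$\mathbb Ee^{\lambda U_i(s)}\le e^{\lambda L}\,\mathbb Ee^{(\lambda+e^\lambda-1)U_{i-1}(s-1)}.$$

Set $\lambda_a=2^{-a-2}$ and $\lambda_{i-1}=\lambda_i+e^{\lambda_i}-1$. For $\lambda_i\le1$ we have $\lambda_{i-1}\le2\lambda_ie^{\lambda_i/2}$. Downward induction gives $\lambda_i\le2^{-i-2}e^{1/4}\le2^{-i-1}$. Thus $\mathbb Ee^{\lambda_aU_a(s)}\le e^L$, and
$$\mathbb P\big(U_a(s)>\rho_aM/2\big)\le\exp\Big(L-\tfrac18L^{1.05}(4/3)^{A-a}\Big).$$
For each $a$ there are at most $8L+1$ relevant slots. The sum over all $a$ and these slots is negligible. ∎

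The *exposure* of a chunk is the number of pairs (peer, slot) in which a token for that chunk is shown.

*Lemma 6:*

1. Chunk $c$ fails to complete with probability at most $e^{-(1-o(1))L}$.
2. Outside a negligible event, fewer than $j/2$ chunks $b\in\mathcal C$ fail to complete by the end of slot $b+k$.
3. Outside a negligible event, every $b\in\mathcal C$ that completes has exposure at least $L^{-1/5}M$.

*Proof:* Let $d\in\{k,L\}$. Chunk $b$ has at most $J-1$ predecessors in its queue. If it has not completed by the end of slot $b+d$, then its seed received no call in at least $d-JK$ of the slots $b+1,\dots,b+d$.

In one slot, the probability that no peer outside $R$ calls any of $r$ given seeds is at most $e^{-r(1-|R|/M)}$. So $n$ given chunks of $\mathcal C$ with distinct seeds all fail with probability at most
$$\binom d{JK}^ne^{-n(d-JK)(1-|R|/M)}=e^{-(1-o(1))nd}.$$
Taking $n=1$ and $d=L$ proves Part 1. Among any $j/2$ chunks of $\mathcal C$, at least $n=\lceil j/(2J)\rceil$ have distinct seeds. Since $nk/L\to\infty$, a union bound over at most $(4L+1)^n$ choices proves Part 2.

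For Part 3, fix $b$. Let $n_a(s)$ count the peers outside $R$ showing $(b,a)$ in slot $s$. Put $X=\sum_sn_1(s)$ and $T=\sum_sn_A(s)$. The exposure of $b$ is at least $T$.

By (3), outside a negligible event, peers of $R$ call $\sigma_b$ in fewer than $K/2$ of the slots $b+1,\dots,b+L$. A caller outside $R$ that sees $(b,0)$ shows $(b,1)$ in the next slot. Hence $X\ge K/2$ if $b$ completes.

Define
$$y_A=\delta2^A,\qquad y_a=\frac{y_{a+1}+\rho_a}{2(1-\rho_a)},\qquad\theta_a=\ln(1+1/y_a).$$
Since $\sum\rho_a\le3\delta$ and $\prod(1-\rho_a)^{-1}\le2$, we have $y_1\le10\delta$. Thus $\theta_1=\Omega(\log L)$, while $\theta_A\le1/(\delta2^A)$. We claim that, if (T1) holds in slot $s$, then
$$\mathbb E\Big[\exp\Big(-\sum_{a=1}^{A-1}\theta_{a+1}n_{a+1}(s+1)\Big)\,\Big|\,\text{past}\Big]\le\exp\Big(-\sum_{a=1}^{A-1}\theta_an_a(s)\Big).\tag{6}$$
Note that (T1) covers every $a$ with $n_a(s)>0$.

For $v\notin R$, define two variables as follows, where $1\le a<A$. Each is zero if its condition fails.

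- $\xi_v=\theta_{a+1}$ if $v$ shows $(b,a)$ and its contact shows no counter smaller than $a$.
- $\zeta_v=\theta_{a+1}$ if the contact of $v$ lies outside $R$ and shows $(b,a)$, while $v$ shows no counter at most $a$.

At most one of the two is nonzero. Peer $v$ therefore contributes at least $\xi_v+\zeta_v$ to the sum on the left of (6), and
$$\mathbb Ee^{-\xi_v-\zeta_v}=\mathbb Ee^{-\xi_v}+\mathbb Ee^{-\zeta_v}-1\le\mathbb Ee^{-\xi_v}\,\mathbb Ee^{-\zeta_v}.$$
A contact shows a counter smaller than $a$ with probability at most $\rho_a$. At least $(1-\rho_a)M$ peers outside $R$ show no counter at most $a$. Multiplying over the independent calls, the left side of (6) is at most $\prod_ag_a^{n_a(s)}$, where
$$g_a=\big(\rho_a+(1-\rho_a)e^{-\theta_{a+1}}\big)\exp\big(-(1-\rho_a)(1-e^{-\theta_{a+1}})\big).$$
Writing $y=y_{a+1}$ and using $e^{-x}\le1/(1+x)$, we get
$$g_a\le\frac{y+\rho_a}{1+y}\cdot\frac{1+y}{2+y-\rho_a}=\frac{y_a}{1+y_a}=e^{-\theta_a}.$$
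This proves (6).

Now let
$$\Phi(t)=\sum_{s<t}\sum_{a=1}^{A-1}\big(\theta_{a+1}n_{a+1}(s+1)-\theta_an_a(s)\big).$$
By (6), $e^{-\Phi}$, stopped when (T1) first fails, is a supermartingale starting at 1. Once all tokens for $b$ have expired, $\Phi$ telescopes to $\theta_AT-\theta_1X$. Therefore
$$\mathbb P\big(\text{(T1) holds and }\theta_1X-\theta_AT\ge\theta_1K/4\big)\le e^{-\theta_1K/4},$$
which is negligible. Outside these exceptions, $X\ge K/2$ implies
$$T\ge\frac{\theta_1K}{4\theta_A}\ge K\delta2^A\ge L^{-1/5}M.$$
A union bound over $b\in\mathcal C$ finishes the proof. ∎

*Lemma 7:* Properties (T2) and (T3) hold.

*Proof:* Fix $S\subseteq\mathcal C$ and a set $V$ of peers outside $R$. Let $Z_s$ count the peers showing a token for a chunk of $S$ in slot $s$. Let $D_t$ be the event that no peer of $V$ has received a chunk of $S$ before slot $t$.

On $D_s$, Rule 1 gives each peer of $V$ a chunk of $S$ with conditional probability at least $Z_s/M$, independently across peers. So $\mathbf 1_{D_t}\exp(|V|\sum_{s<t}Z_s/M)$ is a supermartingale, and
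$$\mathbb P\Big(D_t\text{ and }\sum_{s<t}Z_s\ge xM\Big)\le e^{-x|V|}.\tag{7}$$

For (T2), let $S$ consist of $j$ chunks in positions $B+1,\dots,m-1$ in slot $t$. A chunk $b\in S$ that completed by slot $b+k$ has had all its exposure by slot $b+B<t$. By Lemma 6, outside a single negligible event, every such pair $(S,t)$ has $\sum_{s<t}Z_s\ge L^{0.3}M/2$.

If more than $\delta M$ peers hold no chunk of $S$, then $D_t$ holds for some $V$ of size $\lceil\delta M/2\rceil$. There are at most $2^{M+O(L)}$ triples $(V,S,t)$. By (7), each contributes probability at most $\exp(-L^{1/4}M/4)$. The total is negligible, which proves (T2).

For (T3), Lemma 6 shows that, except with probability $e^{-(1-o(1))L}$, chunk $c$ has exposure at least $L^{-1/5}M$. All of it occurs before slot $t_0=c+B+L$. Suppose that fewer than $L^{-1/4}M$ peers outside $R$ hold $c$ in slot $t_0$. The other peers outside $R$ form a set $V$ with $|V|\ge M/2$, and there are $\exp(O(ML^{-1/4}\log L))$ possibilities for it. By (7) with $S=\{c\}$, each contributes probability at most $\exp(-L^{-1/5}M/2)$. The total is negligible.

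We may therefore choose, in slot $t_0$, a set $Y$ of $\lceil L^{-1/4}M\rceil$ holders of $c$ outside $R$. Let $r=\lceil\log L\rceil$ and $s\in[t_1,t_2)$, so that $s-r\ge t_0$. A peer of $Y$ that shows a token in slot $s$ is of one of two kinds.

- It showed a counter at most $A-r$ in slot $s-r$. By (T1), there are at most $(2/3)^rM=o(|Y|)$ such peers.
- It called a peer showing a token in one of the slots $s-r,\dots,s-1$. By (T1), and by (3) with $\mu=r\delta|Y|=o(|Y|)$, there are at most $|Y|/4$ such peers, outside a negligible event.

So at least half of $Y$ shows no token in slot $s$. A union bound over the $k$ slots proves (T3). ∎
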